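# ON THE MEAN SQUARED ERROR OF NOISY POSITIVE SUPER-RESOLUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The modulus of continuity describes how much adversarial noise can be amplified in positive super-resolution. For separated sources and a non-negative estimate, it grows at least like $S^{5/2}$, where $S$ is the super-resolution factor. We ask how much of this amplification is realized by Gaussian noise. For non-negative least squares and its $l_1$-penalized version, we determine the mean squared error at every signal-to-noise ratio, up to constants that depend only on the number of sources and the normalized penalty. The error at each source has a Cauchy-type tail. At high signal-to-noise ratio, its typical size is $S^{3/2}$ times the noise level, while its root mean square is $S^2$ times the noise level and is driven by events of probability about $1/S$. The proof shows that the spurious spikes of the estimate neither avoid the true sources nor accumulate at them.

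***Index Terms*—** Super-resolution, Non-negative Least Squares, Gaussian Noise, Heavy Tails, Anti-concentration.

## 1. INTRODUCTION

Discrete super-resolution seeks a sparse vector of length $N$ from its $n$ lowest DFT coefficients. Its difficulty is governed by the factor $S=N/n$. Donoho [2] measured stability by a modulus of continuity, and Donoho, Johnstone, Hoch and Stern [3] showed that positivity alone can make recovery stable.

Most later guarantees for positive sources are deterministic. Using the dual polynomials of [4], Morgenshtern and Candès [5] bounded the $l_1$ noise amplification by $O(S^2)$ for separated sources. Gridless results appear in [6, 7]. Qiao and Pal [1] bounded the $l_2$ modulus of continuity by $O(nS^{5/2})$, which covers every non-negative estimate that fits the data. They also simulated the root mean squared error of three convex programs under Gaussian noise, and found the three to be of nearly the same order at high signal-to-noise ratio (SNR).

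Less is known for random noise. The bounds of [8, 9] that apply to fine grids concern the denoised measurements or the approximate locations of the sources. Duval and Peyré [10] showed that, under a non-degeneracy condition, the Lasso on a thin grid replaces each source by two adjacent spikes when the penalty dominates the noise. For mixture models, [11, 12] give rates and limit laws in the Wasserstein-2 distance, and [12] describes how fitted atoms can split. To our knowledge, none of these works determines the order of the error simulated in [1].

We determine it for least squares and penalized least squares. For a fixed number of separated sources, noise variance $\sigma^2$, and $S\le e^{cn}$, we prove

$$\mathbb E\|\mathbf x^\#-\mathbf x^\star\|_2^2\asymp\sigma^2N+\min\{\|\mathbf x^\star\|_\infty^2,\ \sigma S^{3/2}\|\mathbf x^\star\|_\infty,\ \sigma^2S^4\}.$$

The mechanism is as follows. The estimate fits the noise with spurious spikes. One that lands $j$ grid points from a strong source causes an error of order $\sigma S^{5/2}/j$, and each position has probability of order $1/S$. Most of the work lies in proving this last assertion uniformly in $n$.

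## 2. PROBLEM FORMULATION

We use the model of [1, 5] with white noise:

$$\mathbf y=\mathbf Q\mathbf x^\star+\mathbf w,\qquad \mathbf w\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_N).\tag{1}$$

Here $\mathbf Q$ is the orthogonal projection onto the DFT frequencies $-m,\dots,m$. We assume $n=2m+1>256$ and $S\ge2$. The signal has $D\ge1$ non-zero entries. It lies in the class $\Delta^+_{sep}$ of non-negative vectors whose non-zero entries are at cyclic distance at least $4N/(n-1)$ from each other.

For a fixed $\tau\ge0$, let $\mathbf x^\#$ be any measurable choice of a solution to

$$\min_{\mathbf z\ge\mathbf 0}\ \tfrac12\|\mathbf y-\mathbf Q\mathbf z\|_2^2+\tau\sigma S^{-1/2}\|\mathbf z\|_1.\tag{2}$$

The unit $\sigma S^{-1/2}$ is the standard deviation of an entry of $\mathbf{Qw}$. The case $\tau=0$ is (Algo-$l_2$) of [1], and $\tau>0$ gives the penalized form of (Algo-$l_1$).

**(Q):** What is the order of $\mathbb E\|\mathbf x^\#-\mathbf x^\star\|_2^2$, and does the modulus of continuity predict it?

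Throughout, $c$ and $C$ denote positive constants that depend only on $D$ and $\tau$, and $\asymp$ means equality up to such constants. We write $x_\pm=\max(\pm x,0)$.

### 2.1. Rescaling and Optimality Conditions

We work on the circle $\mathbb R/n\mathbb Z$, where $|t|$ is the distance to $0$. The grid is $\Gamma=\delta\mathbb Z/n\mathbb Z$ with $\delta=1/S$. The support $T\subset\Gamma$ of the signal has gaps larger than $4$. By translation, we place the source under study at $0\in T$.

Let $V$ be the space of real trigonometric polynomials of period $n$ and degree at most $m$, with $\|f\|^2=\int_0^nf^2=\delta\sum_\Gamma f^2$. Let $\phi_t$ be its reproducing kernel. For $h\in\mathbb R^\Gamma$, put

$$\Phi h=\sum_th_t\phi_t,\qquad h(f)=\sum_th_tf(t)=\langle\Phi h,f\rangle\quad(f\in V).$$

Then $\mathbf Qh=\delta\,\Phi h|_\Gamma$. Set

$$\alpha=\frac{\mathbf x^\star}{\sigma\sqrt S},\qquad h=\frac{\mathbf x^\#-\mathbf x^\star}{\sigma\sqrt S}.$$

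The penalty in (2) amounts to subtracting a constant from $\mathbf y$. Hence (2) is the case $F=\emptyset$ of

$$\min_h\|\Phi h-W\|\quad\text{s.t.}\quad h_t\ge-\alpha_t\ \text{ for }t\notin F,\tag{$P_F$}$$

where $W+\tau$ is a standard Gaussian element of $V$. Besides $F=\emptyset$, we allow sets with $0\in F\subset\Gamma\cap[-1,1]$ and $|F|\le4$.

The residual $p=\Phi h-W$ is unique and is a $1$-Lipschitz function of $W$. A feasible $h$ is optimal exactly when

$$p\ge0\text{ on }\Gamma,\qquad p=0\text{ on }A:=F\cup\operatorname{supp}(\alpha+h).\tag{3}$$

If $p\ne0$, then $p$ has at most $n-1$ zeros, so $h$ is unique.

We use the local norms

$$\|f\|_{(v)}^2=\int_0^n\frac{f(t)^2\,dt}{(1+|t-v|)^2},\qquad\|f\|_*=\|f\|_{(0)}.$$

Every $f\in V$ is reproduced by convolution with a fixed Schwartz function whose spectrum lies in $[-4,4]$. Therefore

$$|f^{(j)}(z)|\le C_j(1+|z|)e^{4|\operatorname{Im}z|}\|f\|_*\qquad(z\in\mathbb C).\tag{4}$$

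We write $d[z_0,\dots,z_j]\in\mathbb R^\Gamma$ for the vector that acts on $f$ as the divided difference at $z_0,\dots,z_j$.

### 2.2. Localized Test Functions

Put $s(t)=\frac n\pi\sin\frac{\pi t}n$, so that $|s(t)|\asymp|t|$ on the circle. Let $\chi$ be the Fourier transform of a fixed smooth even function that is positive on $(-\frac12,\frac12)$ and zero elsewhere. Define

$$k_v(t)=\sum_{l\in\mathbb Z}\chi(t-v+ln)^2.$$

This function is non-negative, has degree at most $n/2\pi$, and is at least $c$ for $|t-v|\le2$. With $Z=T\cup F$, define

$$g_v(t)=k_v(t)\prod_{z\in Z}\frac{s(t-z)^2}{1+s(v-z)^2},\qquad\psi(t)=k_0(t)\prod_{z\in T\setminus\{0\}}\frac{s(t-z)^2}{1+s(z)^2}.$$

Since $D<n/4$, both have degree at most $m-7$. The functions $k_v$, $g_v$, $\psi$ and their derivatives decay faster than any power of the distance to their centres, uniformly in $n$. Moreover, $\|g_v\|\asymp1$, and $\psi\asymp1$ on $[-2,2]$. Every feasible $h$ satisfies $h(g_v)\ge0$.

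The next lemma is a dual polynomial argument in the manner of [4, 5].

**Lemma 1.** *Let $h\in\mathbb R^\Gamma$ be non-negative off $T$.*

*(a) $\|h\|_2\le C\|\Phi h\|+C\sum_{t\in T}(h_t)_-$.*

*(b) If $-1\le a<0<b\le1$ and $h$ vanishes on $(a,b)\setminus\{0\}$, then*

$$(h_0)_-\,|a|b\le C\|\Phi h\|_*,\qquad h_z\,z(z-a)\le C\|\Phi h\|_*\quad(0<z\le2).$$

*Proof.* For $v=0,\dots,n-1$ we have

$$c\sum_{|t-v|\le1}(h_t)_+\le\langle\Phi h,k_v\rangle+\sum_{t\in T}(h_t)_-k_v(t).$$

Squaring and summing over $v$ gives (a).

For (b), apply $h$ to $\psi(t)s(t-a)s(t-b)$ and to $\psi(t)s(t-a)s(t)$. Both sums are at most $C\|\Phi h\|_*$ in absolute value. All their terms are non-negative, provided $h_0\le0$ in the first case. ∎

## 3. SHARP ERROR BOUNDS FOR POSITIVE SUPER-RESOLUTION AND APPLICATIONS

Consider $(P_{\{0\}})$, in which the amplitude of one source is unconstrained. Let $\mathcal U$ be the event that its residual is non-zero. On $\mathcal U$, let $H$ be the negative part of the entry at $0$ of its solution. The following estimate is proved in Section 4.

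**Theorem 1.** *We have $\mathbb P(\mathcal U^c)\le Ce^{-cn}$, and*

$$\mathbb P(\mathcal U,\ H\ge\lambda S)\ge c/\lambda\qquad(1\le\lambda\le S),\tag{5}$$

$$\mathbb P(\mathcal U,\ H\ge\lambda S)\le C\lambda^{-1}e^{-c\lambda/S}+Ce^{-c\lambda^{1/8}}\qquad(\lambda>0).\tag{6}$$

It yields the answer to (Q).

**Theorem 2.** *Let*

$$\mathcal R=\sigma^2N+\min\{\|\mathbf x^\star\|_\infty^2,\ \sigma S^{3/2}\|\mathbf x^\star\|_\infty,\ \sigma^2S^4\}.$$

*For every $\mathbf x^\star\in\Delta_{sep}^+$ with $D$ sources and every $\sigma>0$,*

$$c\,\mathcal R\le\mathbb E\|\mathbf x^\#-\mathbf x^\star\|_2^2\le C(1+Se^{-cn})\,\mathcal R.\tag{7}$$

*Moreover, for each source $t$ and $1\le\lambda\le\min\{S,\ x_t^\star/(\sigma S^{3/2})\}$,*

$$\frac c\lambda\le\mathbb P\big(x^\star_t-x^\#_t\ge\lambda\sigma S^{3/2}\big)\le\frac C\lambda+Ce^{-cn}.\tag{8}$$

*Proof.* Let $h$ solve $(P_\emptyset)$. We claim that

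$$(h_0)_-=\min(\alpha_0,H)\quad\text{on }\mathcal U.\tag{9}$$

If $H\le\alpha_0$, the unique solution of $(P_{\{0\}})$ is feasible for $(P_\emptyset)$, so it equals $h$. If $H>\alpha_0$, then $h_0=-\alpha_0$, since otherwise $h$ would be a local, hence global, solution of $(P_{\{0\}})$. This proves (9), and (8) follows from Theorem 1.

Put $\rho=\min(\alpha_0^2,S\alpha_0,S^3)$. Integrating (6) gives $\mathbb E[(h_0)_-^2;\mathcal U]\le C\rho$. Taking $\lambda=\min\{S,\max(1,\alpha_0/S)\}$ in (5) gives $\mathbb E[(h_0)_-^2;\mathcal U]\ge c\rho$.

On $\mathcal U^c$, Lemma 1(b) with $-a=b=\delta$ gives $(h_0)_-\le\min(\alpha_0,CS^2\|\Phi h\|_*)$. The moments of $\|\Phi h\|_*$ are bounded by Lemma 3 below. By Cauchy–Schwarz,

$$\mathbb E[(h_0)_-^2;\mathcal U^c]\le C\min(\alpha_0,S^2)^2e^{-cn}\le CSe^{-cn}\rho.$$

These estimates hold at every source. Since $\|\Phi h\|\le\|W\|$ and $\mathbb E\|W\|^2\le Cn$, Lemma 1(a) gives the upper bound in (7).

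For the lower bound, it remains to show $\mathbb E\|h\|_2\ge c\sqrt n$. By (3), $\langle p,k_v\rangle\ge0$, so

$$\|h\|_1\ge c\sum_{v=0}^{n-1}h(k_v)_+\ge c\sum_{v=0}^{n-1}\langle W,k_v\rangle_+.$$

On the event $\mathcal B=\{\langle W,g_0\rangle<0\}$ we have $\langle p,g_0\rangle>0$. Thus $p\neq0$, and $h$ has at most $2n$ non-zero entries.

By Parseval's identity, $\|k_v-k_{v+1}\|\ge c$. Of any two consecutive $v$, at least one therefore has $\operatorname{corr}(\langle W,k_v\rangle,\langle W,g_0\rangle)\le1-c$. These Gaussian variables have bounded means and variances of order one, so $\mathbb E[\langle W,k_v\rangle_+;\mathcal B]\ge c$ for such $v$. Hence

$$\mathbb E\|h\|_2\ge(2n)^{-1/2}\,\mathbb E[\|h\|_1;\mathcal B]\ge c\sqrt n.\qquad∎$$

**Remark 3.1.** The factor $1+Se^{-cn}$ is bounded unless the grid is exponentially fine, and it comes from an event of probability at most $Ce^{-cn}$. Some such factor is needed if ties are broken arbitrarily. Indeed, $1\le W\le2$ holds everywhere with a positive probability that does not depend on $S$. In that case $W-c\,\Phi d[-\delta,0,\delta]$ is positive, so it is the image under $\Phi$ of a non-negative vector. If $\alpha_0\ge S^2$, some exact fit then has $\|h\|_2\ge cS^2$.

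### 3.1. Comparison with the Modulus of Continuity

The modulus studied in [1] is

$$MC=\sup\left\{\frac{\|\mathbf x_1-\mathbf x_2\|_2}{\|\mathbf Q(\mathbf x_1-\mathbf x_2)\|_2}:\ \mathbf x_1\ge\mathbf 0,\ \mathbf x_2\in\Delta^+_{sep},\ \mathbf x_1\ne\mathbf x_2\right\}.$$

- The difference $d[-\delta,0,\delta]$ shows that $MC\ge cS^{5/2}$. An error bound obtained from $MC$ is therefore at least of order $\sigma\sqrt n\,S^{5/2}$, even if only the in-band noise is counted. For $S\le e^{cn}$, Theorem 2 replaces this by $\sigma(\sqrt N+S^2)$, which is attained at high SNR.

- If the estimate is required to lie in $\Delta_{sep}^+$, it has at most one spike in $[-1,1]$. Lemma 1(b) then applies with $|a|b\ge\delta$, and $\|h\|_2\le CS\|\Phi h\|$. Least squares over this non-convex set thus has root mean squared error $O(\sigma\sqrt n\,S^{3/2})$. At high SNR and for $n\ll S\le e^{cn}$, the order for (2) lies strictly between this and the modulus bound.

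- For $S^{3/2}\le\|\mathbf x^\star\|_\infty/\sigma\le S^{5/2}$, the sources contribute a root mean squared error proportional to $\sqrt\sigma$. A modulus bound is linear in the noise and cannot show this regime.

### 3.2. Other Measures of Error

The exponent of $S$ depends on which moment of the error is measured.

**Corollary 1.** *Suppose $S\le e^{cn}$ for a sufficiently small $c$, and $\|\mathbf x^\star\|_\infty\ge\sigma S^{5/2}$. With constants that also depend on $q$,*

$$\big(\mathbb E\|\mathbf x^\#-\mathbf x^\star\|_2^q\big)^{1/q}\asymp\sigma\sqrt N+\sigma\begin{cases}S^{3/2}\log S,&q=1,\\ S^{5/2-1/q},&q>1.\end{cases}$$

*For $0<\eta<1$, the error is at most $C\sigma(\sqrt N+S^{3/2}/\eta)$ with probability at least $1-\eta-Ce^{-cn}$.*

*Proof.* Repeat the proof of Theorem 2, integrating (5) and (6) against $\lambda^{q-1}d\lambda$. The last claim follows from Lemma 1(a), (6), (9) and $\mathbb P(\|W\|>C\sqrt n)\le e^{-cn}$. ∎

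## 4. PROOF OF THEOREM 1

Besides Gaussian concentration, Jensen's formula and Markov's polynomial inequality, we use two published results.

- [16] The boundary of a convex set in $\mathbb R^n$ has Gaussian surface measure at most $4n^{1/4}$.
- [17, Sec. 5.1] If a trigonometric polynomial of degree $m$ is bounded by $1$ outside a set of angular measure $\epsilon\le\pi/2$, then it is bounded by $e^{4m\epsilon}$ everywhere.

### 4.1. Local Size of the Residual

**Lemma 2.** *Let $h$ be non-negative off $Z$. Let $v\in T$, $I=[v-2,v+2]$ and $f\in C^8(I)$. Then*

$$\Big|\sum_{t\in I}h_tf(t)\Big|\le C\|f\|_{C^8(I)}\|\Phi h\|_{(v)}.$$

*Proof.* The set $Z\cap I$ has at most four points, all within distance $1$ of $v$. The rest of $Z$ is at distance more than $3$ from $v$. Let $\psi_v$ be $g_v$ with the factors for $z\in Z\cap I$ removed, so that $\psi_v\asymp1$ on $I$.

Use $x=s(2(t-v))$ as a coordinate on $I$. Let $B(x)$ be the Hermite polynomial that matches $f/\psi_v$ and its first derivative on $Z\cap I$. Its degree is less than $2|Z\cap I|$, and its coefficients are at most $C\|f\|_{C^8}$ in modulus. Then $e=\psi_vB(x)$ lies in $V$, and

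$$|f\mathbf 1_I-e|\le C\|f\|_{C^8}\,g_v.$$

On $I$ this is the interpolation remainder formula. Off $I$ it follows from the degree of $B$. The sum in the lemma is therefore at most $|h(e)|+C\|f\|_{C^8}h(g_v)$. The decay of $e$ and $g_v$ finishes the proof. ∎

Fix a large integer $L_0$, depending only on $D$ and $\tau$. The constants in the deterministic estimates below do not depend on $L_0$. When $p\ne0$, let $\Lambda$ be the least integer $L\ge L_0$ such that

$$\|W\|_*+\|p\|_*\le L,\qquad\max_{3\le|t|\le L}|p(t)|\ge e^{-L}.\tag{10}$$

**Lemma 3.** *For every problem $(P_F)$ and every $L>0$,*

$$\mathbb P(\|W\|_*+\|p\|_*>L)\le Ce^{-cL^2},\qquad\mathbb P(p\ne0,\ \Lambda>L)\le Ce^{-cL}.$$

*In addition, $\mathbb P(p=0)\le Ce^{-cn}$.*

*Proof.* Let $(h^\circ,p^\circ)$ solve the problem with the same $W$, but with $\alpha=0$ and $F=\emptyset$. The law of $p^\circ$ is invariant under grid shifts, and $\|p^\circ\|\le\|W\|$. Hence

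$$X=\sum_{v\in T}\big(\|W\|_{(v)}+\|p^\circ\|_{(v)}\big)$$

has bounded mean. It is Lipschitz in $W$, so it has a Gaussian tail. By (3), we have $h(p)\le0$, $h^\circ(p)\ge0$ and $h^\circ(p^\circ)=0$. Using Lemma 2,

$$\|p-p^\circ\|^2=(h-h^\circ)(p-p^\circ)\le-h(p^\circ)\le CX\big(X+\|p-p^\circ\|\big).$$

Thus $\|p-p^\circ\|\le CX$, which proves the first claim.

Now let $12\le L\le n/2$. Suppose that $\|p\|_*\le L$ and that $|p|\le1$ on $\{3\le|t|\le L\}$. For each integer $v\in[L/3,2L/3]$, the decay of $g_v$ gives $\langle p,g_v\rangle\le C_0$. Therefore

$$\langle W,g_v\rangle=h(g_v)-\langle p,g_v\rangle\ge-C_0.$$

The function $\sum_v(\langle W,g_v\rangle+C_0)_-$ has mean at least $cL$ and Lipschitz constant at most $C\sqrt L$. It vanishes with probability at most $e^{-cL}$. This proves the second claim for $L\le n/2$, and taking $L=n/2$ proves the third.

For $L>n/2$, failure of the second condition in (10) implies $\|p\|\le C\sqrt n\,e^{-L}$, by [17]. The norm $\|p\|$ is the distance from $W$ to a convex set. Applying [16] to its parallel sets gives $\mathbb P(0<\|p\|\le\epsilon)\le4n^{1/4}\epsilon$. This completes the second claim. ∎

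In particular, $\mathbb P(\mathcal U^c)\le Ce^{-cn}$.

### 4.2. The Lower Bound

Fix $b\in\Gamma$ with $\delta\le b\le\frac12$, and take $F=\{-\delta,0,b,b+\delta\}$. On $\mathbb R^F$, use coordinates in the Newton basis

$$d[0],\quad d[-\delta,0],\quad d[-\delta,0,b],\quad d[-\delta,0,b,b+\delta].$$

In these coordinates $\Phi$ is bi-Lipschitz, with uniform constants. One direction follows from (4). The other follows from Lemma 2 applied to the dual Newton polynomials.

Write $W=W^\parallel+W^\perp$, where $W^\parallel$ is the projection onto $\Phi\mathbb R^F$. The two parts are independent. The mean of $W^\parallel$ is bounded, by Lemma 2 with $f=1$. Adding $\Phi\eta$ to the noise, with $\eta\in\mathbb R^F$, adds $\eta$ to the solution of $(P_F)$ and leaves $p$ unchanged.

Call a value of $W^\perp$ *good* if the solution of $(P_F)$ with noise $W^\perp$ satisfies

$$p>0\text{ on }(\Gamma\cap[-2,2])\setminus F,\qquad\|\Phi(h|_F)\|\le C_2.$$

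We claim that, for a suitable $C_2$, this has probability at least $c$.

Put $G=\psi\prod_{z\in F}s(\cdot-z)$. This function is non-negative on $\Gamma$ and vanishes on $Z$. In particular, it is orthogonal to $\Phi\mathbb R^F$. Let $(h,p)$ and $(h',p')$ be solutions for the noises $W^\perp$ and $W^\perp-KG$, where $K\ge1$.

By Lemma 3, $\|W^\perp\|_*+\|p\|_*\le C$ with probability at least $\frac12$. By (3), $(h'-h)(p'-p)\le0$, and also $h'(G)\ge0$. On that event,

$$\|\Phi(h'-h)\|^2=(h'-h)(p'-p-KG)\le Kh(G)\le CK.$$

So $p'-KG$ has $\|\cdot\|_*$ norm at most $C\sqrt K$, and it vanishes on $F$. By (4),

$$|p'(t)-KG(t)|\le C\sqrt K\prod_{z\in F}|t-z|\qquad(|t|\le2).$$

At grid points of $[-2,2]$ we have $G(t)\ge c\prod_{z\in F}|t-z|$. For a large constant $K$, it follows that $p'>0$, and hence $h'=0$, on $(\Gamma\cap[-2,2])\setminus F$. Lemma 2 then bounds $\|\Phi(h'|_F)\|$ by a constant $C_2$.

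Thus $W^\perp-KG$ is good with probability at least $\frac12$. By Cauchy–Schwarz applied to the Gaussian likelihood ratio, $W^\perp$ is good with probability at least $\frac14e^{-K^2\|G\|^2}$. This proves the claim.

Now consider the vectors

$$-\beta_0d[0]-\beta_1d[-\delta,0]+\beta_2d[-\delta,0,b]+\beta_3d[-\delta,0,b+\delta],\qquad\beta\in(1,2)^4.$$

In Newton coordinates they form a bounded set of volume $\delta$. Given a good $W^\perp$, the solution for the noise $W$ has $h|_F$ in this set with conditional probability at least $c\delta$.

Such an $h$ is positive at $-\delta$, $b$ and $b+\delta$, so it also solves $(P_{\{0\}})$. Moreover, $p\ne0$ and $H\ge S/b$. These events are disjoint for different $b$, because the zero set of $p$ on $\Gamma\cap[-2,2]$ is exactly $F$. Summing over $b\le1/\lambda$ proves (5) for $2\le\lambda\le S$. The range $1\le\lambda\le2$ follows by monotonicity.

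### 4.3. The Upper Bound

We move a spurious spike away from the source and show that many of the resulting configurations are not much less likely than the original one. Three classical ideas enter:

- decomposing a Gaussian vector according to the faces of a polyhedron [13];
- pairing zeros, as in Gale's evenness condition [14];
- comparing the shifts $u$ and $-u$ together, as in Pfister's proof of the Mermin–Wagner theorem [15].

Let $\mathcal P_j$ be the space of real functions in the span of $e^{2\pi\mathrm ilt/n}$, $l=-j/2,-j/2+1,\dots,j/2$, with the norm of $L^2(0,n)$. For $A\subset\Gamma$ with $|A|=\nu<n$, put $\omega_A=\prod_{z\in A}s(\cdot-z)$, using fixed real representatives. The elements of $V$ that vanish on $A$ form the space $V_A=\omega_A\mathcal P_{n-1-\nu}$.

Let $\mathcal G(A)$ be the Gram determinant of the map $r\mapsto\omega_Ar$. Let $\mathcal V(A)=\prod|s(z-z')|$, taken over unordered pairs in $A$.

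**Lemma 4.** *Up to factors depending only on $n$ and $\nu$:*

*(a) The map $(h_A,r)\mapsto\Phi h_A-\omega_Ar$ from $\mathbb R^A\times\mathcal P_{n-1-\nu}$ to $V$ has Jacobian $\mathcal V(A)\mathcal G(A)$.*

*(b) The map $(\xi,\tilde r)\mapsto s(\cdot-\xi)\tilde r$ from $\mathbb R\times\mathcal P_{n-2-\nu}$ to $\mathcal P_{n-1-\nu}$ has Jacobian $|\tilde r(\xi)|$.*

*Proof.* (a) Let $J$ be the Jacobian and $K_A$ the Gram matrix of $(\phi_z)_{z\in A}$. The two summands are orthogonal, so $J^2=\mathcal G(A)\det K_A$.

Complexify $V$ and identify it with the polynomials of degree less than $n$ in $e^{2\pi\mathrm it/n}$. Consider the map that sends $f$ to $f|_A$ together with its quotient on division by $\omega_A$. Its determinant is a Vandermonde determinant, with modulus proportional to $\mathcal V(A)$. Composing it with the map in (a) gives a block triangular matrix, whose diagonal blocks are $K_A$ and a fixed multiple of the identity. So $J\,\mathcal V(A)$ is proportional to $\det K_A$. Eliminating $\det K_A$ proves (a).

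(b) Varying $\tilde r$ sweeps out the hyperplane $\{r(\xi)=0\}$. By translation invariance, the volume factor does not depend on $\xi$. The derivative in $\xi$ has normal component proportional to $\tilde r(\xi)$. ∎

From now on $(h,p)$ solves $(P_{\{0\}})$. On the event that $p\ne0$ and the set in (3) is $A$, we have $W=\Phi h-\omega_Ar$, with $h=-\alpha$ off $A$. So $(h_A,r)$ has a density. Almost surely on $\mathcal U$, therefore, $p$ has exact degree $m$, its zeros are simple, and its zeros on $\Gamma$ are exactly $A$.

Each $z\in A$ is then an endpoint of exactly one component of $\{p<0\}$. We call the other endpoint the *partner* of $z$. The component contains no grid point. Hence the partner is within $\delta$ of $z$, and it is either off the grid or an adjacent point of $A$.

**Lemma 5.** *Let $a=-i\delta$ and $b=j\delta$ with $i,j\ge1$. Let $L\ge L_0$, and suppose $\ell:=b-a\le L^{-7}$. Put $\theta=1$ if $\min(i,j)=1$, and $\theta=\ell$ otherwise. Then*

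$$\mathbb P\big(\mathcal U,\ \Lambda=L,\ \text{and }a,0,b\text{ are consecutive points of }A\big)\le C\delta\theta e^{-cL}.$$

*Proof.* **Step 1: Reduction.** At most one of $a,b$ has partner $0$, and neither does if $i,j\ge2$. The hypotheses are invariant under reflection. It therefore suffices to treat the part $\mathcal E$ of the event on which:

- the partner $\xi$ of $b$ is either off the grid or equal to $b+\delta$;
- if $i,j\ge2$, then $\xi\notin\Gamma$ or $a-\delta\in A$.

Put $F=\{a,0\}$ and $M=\{b,\xi\}\cap\Gamma$. Write $p=\omega_Ar$, and if $\xi\notin\Gamma$ write $r=s(\cdot-\xi)\tilde r$. Define

$$\Pi(u)=\frac{\tilde r(\xi+u)}{\tilde r(\xi)}\ \prod_{z\in M}\ \prod_{z'\in A\setminus(M\cup F)}\frac{s(z-z'+u)}{s(z-z')},$$

where the first factor is omitted if $\xi\in\Gamma$.

**Step 2: The shift.** Call $u\in\delta\mathbb Z$ *allowed* if $L^{-6}\le|u|\le L^{-3}$ and $\Pi(u)\ne0$. Since $|u|\ge L\ell$, the set $M+u$ then avoids both $[a,0]$ and $A$.

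For $z\in M$, put $\mu_z=h_zz(z-a)$. By Lemma 1(b), $0<\mu_z\le CL$. Define

$$h^u=h+\sum_{z\in M}\mu_z\big(d[a,0,z+u]-d[a,0,z]\big),$$

$$p^u(t)=p(t)\,\frac{s(t-b-u)\,s(t-\xi-u)}{s(t-b)\,s(t-\xi)},\qquad W^u=\Phi h^u-p^u.$$

The vector $h^u$ vanishes on $M$, is positive on $M+u$, and otherwise differs from $h$ only on $F$.

The function $p/(s(\cdot-b)s(\cdot-\xi))$ is non-negative on $\Gamma$. At $b$ and $\xi$ this holds by continuity, since the function is positive between them. No grid point lies strictly between $b+u$ and $\xi+u$, so $p^u\ge0$ on $\Gamma$.

By (3), $(h^u,p^u)$ solves $(P_F)$ for the noise $W^u$, with $A^u=(A\setminus M)\cup(M+u)$.

**Step 3: The Jacobian.** The map $W\mapsto W^u$ is locally smooth. In the coordinates of Lemma 4, it fixes $r$ if $\xi\in\Gamma$. Otherwise it fixes $\tilde r$ and translates $\xi$. On $h_A$ it is triangular, with determinant

$$\prod_{z\in M}\frac{z(z-a)}{(z+u)(z+u-a)}.$$

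Up to constants, this cancels the factors of $\mathcal V(A^u)/\mathcal V(A)$ that pair $M$ with $F$. Let $\gamma$ be the density of $W$, and let $J_u$ be the Jacobian multiplied by $\gamma(W^u)/\gamma(W)$. Then

$$J_u\ge c\,|\Pi(u)|\,\frac{\mathcal G(A^u)}{\mathcal G(A)}\,\frac{\gamma(W^u)}{\gamma(W)}.\tag{11}$$

We next bound the product of each factor at $u$ and $-u$.

**Step 4: The Gram factor.** With $\kappa_z(t)=\frac\pi n\cot\frac{\pi(t-z)}n$, we have

$$\frac{s(t-z-u)}{s(t-z)}=\cos\frac{\pi u}n-s(u)\kappa_z(t).\tag{12}$$

For $z\in A$, any orthonormal basis $(f_l)$ of $V_A$ satisfies

$$\sum_lf_l(t)^2\le\|\phi_t-\phi_z\|^2\le C\min(1,|t-z|^2).$$

So multiplication by $\kappa_z$, as a map from $V_A$ to $L^2$, has Hilbert–Schmidt norm at most $C$.

The number $(\mathcal G(A^u)/\mathcal G(A))^{1/2}$ is the volume factor, on $V_A$, of multiplication by the product of (12) over $z\in M$. It is at least $|\det R_u|$, where $R_u$ is this multiplication followed by orthogonal projection onto $V_A$. By (12),

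$$R_u=I+s(u)X_u+s(u)^2Y_u,$$

where $X_u$ and $Y_u$ are even in $u$. The operator $X_u$ has bounded Hilbert–Schmidt norm. The operator $Y_u$ has bounded trace norm, because it consists of a scalar $O(n^{-2})$ and at most one product of two of the Hilbert–Schmidt operators above.

Thus $R_uR_{-u}-I$ has trace norm at most $Cu^2$. For $L_0$ large, this gives

$$\mathcal G(A^u)\,\mathcal G(A^{-u})\ge c\,\mathcal G(A)^2.\tag{13}$$

**Step 5: The Gaussian factor.** We have $h^u-h=u\sum_{z\in M}\mu_zd[a,0,z,z+u]$. By (4),

$$|(h^u-h)(f)|\le CL|u|\,\|f\|_*\qquad(f\in V).$$

Since $p$ vanishes at $b$ and $\xi$, (4) and (12) give $\|p^u-p\|\le CL|u|$. Hence $\|W^u-W\|\le CL|u|$. They also give

$$p^u+p^{-u}-2p=2s(u)^2e,\qquad e=\Big(\kappa_b\kappa_\xi-\frac{\pi^2}{n^2}\Big)p,\qquad\int_0^n(1+|t|)^2e^2\le CL^2.$$

As $\|W+\tau\|_*\le CL$, expanding the squares yields

$$\|W^u+\tau\|^2+\|W^{-u}+\tau\|^2-2\|W+\tau\|^2\le CL^2|u|\le C.$$

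Therefore

$$\gamma(W^u)\,\gamma(W^{-u})\ge c\,\gamma(W)^2.\tag{14}$$

**Step 6: The remaining zeros.** Factoring $\tilde r$ over its complex zeros, we can write $\Pi(u)=\prod_ls(\zeta_l+u)/s(\zeta_l)$. Each $\zeta_l$ is $b$ or $\xi$ minus a zero of $p$, and each zero is used at most twice. Choose representatives with $|\operatorname{Re}\zeta_l|\le n/2$, so that $|s(\zeta_l)|\ge\frac2\pi|\zeta_l|$. Then

$$\Pi(u)\Pi(-u)=\prod_l\Big(1-\frac{s(u)^2}{s(\zeta_l)^2}\Big).\tag{15}$$

Apply Jensen's formula at a point where the maximum in (10) is attained. By (4), $p$ has at most $C(L+R)$ zeros in the disc $|z|\le R$. So at most $CL$ of the $\zeta_l$ lie in the unit disc, and the others satisfy $\sum|\zeta_l|^{-2}\le CL$. For $|u|\le L^{-3}$, the factors with $|\zeta_l|>1$ therefore have a product of modulus at least $\frac12$.

If $i,j\ge2$, one of the $\zeta_l$ is real and has modulus at most $2\ell$:

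- if $\xi\notin\Gamma$, take $\xi$ minus the partner of $0$, which is off the grid because $\pm\delta\notin A$;
- if $\xi\in\Gamma$, take $b-(a-\delta)$.

For $L^{-6}\le|u|\le L^{-3}$, the corresponding factor in (15) has modulus at least $cL^{-12}\ell^{-2}$. Set this factor aside when $i,j\ge2$.

The remaining factors with $|\zeta_l|\le1$ form a polynomial in $s(u)$ of degree at most $CL$, with value $1$ at $u=0$. By Markov's inequality, its modulus is at least half its maximum over $[0,L^{-3}]$, hence at least $\frac12$, on a subinterval of length $cL^{-5}$. Recall that $\delta\le L^{-7}$. For $L_0$ large, this subinterval contains at least $L^{-6}/\delta$ grid points $u\ge L^{-6}$.

At each of these points, both $u$ and $-u$ are allowed, and $|\Pi(u)\Pi(-u)|\ge cL^{-12}\theta^{-2}$. By (11), (13) and (14),

$$J_u+J_{-u}\ge2\sqrt{J_uJ_{-u}}\ge cL^{-6}/\theta.$$

Consequently,

$$\sum_{u\text{ allowed}}J_u\ge\frac{cL^{-12}}{\delta\theta}\quad\text{on }\mathcal E.\tag{16}$$

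**Step 7: Counting preimages.** The noise $W^u$ determines $(h^u,p^u)$, since the solution of $(P_F)$ is unique when $p^u\ne0$. The pair $(u,W)$ is then determined by the choice of the two zeros $b+u$ and $\xi+u$. There are at most $CL$ zeros of $p^u$ in $[-1,1]$. So each image arises from at most $CL^2$ pairs $(u,W)$.

For $L_0$ large, $\|W^u-W\|+\|p^u-p\|\le1$, and $|p^u(t)|\le2|p(t)|$ for $|t|\ge3$. Hence $W^u$ has $\Lambda\ge L-1$ in the problem $(P_F)$. The area formula and Lemma 3 give

$$\mathbb E\Big[\sum_{u\text{ allowed}}J_u\,;\ \mathcal E\Big]\le CL^2e^{-cL}.$$

Together with (16), this proves the lemma. ∎

We now prove (6). By Lemma 3, for any constant $C_1$, the event $\mathcal U\cap\{C_1\Lambda^8>\lambda\}$ has probability at most $Ce^{-c\lambda^{1/8}}$.

Suppose instead that $H\ge\lambda S$ and $\Lambda=L$, with $C_1L^8\le\lambda$. Let $a$ be the largest negative point of $A\cup\{-1\}$, and $b$ the smallest positive point of $A\cup\{1\}$. Lemma 1(b) gives $|a|b\le CL\delta/\lambda$.

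Both $|a|$ and $b$ are at least $\delta$, so both are at most $CL/\lambda$. For $C_1$ large, it follows that $b-a\le L^{-7}$. Thus $a=-i\delta$ and $b=j\delta$ lie in $A$, and

$$ij\le R:=CLS/\lambda,\qquad R\delta\le1.$$

Summing over such pairs,

$$\sum_{ij\le R}\delta\theta\le2R\delta+\delta^2\sum_{ij\le R}(i+j)\le CR\delta\le\frac{CL}\lambda.$$

The sum is empty unless $L\ge c\lambda/S$. By Lemma 5, the total probability is at most

$$\frac C\lambda\sum_{L\ge c\lambda/S}Le^{-cL}\le\frac C\lambda e^{-c\lambda/S}.$$

This proves (6) and completes the proof of Theorem 1. ∎

## 5. CONCLUSION

We determined the mean squared error of non-negative least squares and its penalized version for separated positive sources in Gaussian noise, at every SNR. At high SNR, the typical error at a source scales as $S^{3/2}$ and its root mean square as $S^2$. The exponent $5/2$ of the modulus of continuity appears only in the limit of high moments. A simulation therefore needs on the order of $S$ trials to encounter the events that drive the mean squared error at a source. We did not track how the constants depend on $D$ and $\tau$, so the results do not cover a growing number of sources or a normalized penalty that grows with $S$.
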